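# Differencing Without the Logit: Fixed Effects Distribution Regression with Unknown Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study distribution regression with threshold-specific fixed effects when the link function is unknown and differs across units, over a range in which the outcome is continuously distributed. For every smooth link function, the effects are additive in a ratio of two derivatives of the conditional distribution function, and they can be differenced out on that scale. With conditionally independent outcomes and one continuous covariate that can offset the others, four observations per unit identify the whole coefficient path up to one constant. Three observations do not suffice in general. For a single directed network with independent dyads, two-way effects and a separate link function for every dyad, I give a closed-form estimator of the normalized change in the coefficients across thresholds. It requires expected degrees of a common order and one covariate whose density given the effects is known. It converges uniformly at the parametric rate once the degrees exceed a constant. If the degrees diverge, however slowly, deleting dyads at random yields asymptotically exact simultaneous bands and tests of constant coefficients.

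## 1. Introduction

Distribution regression (DR) describes a conditional distribution by fitting a binary response model at every threshold of the outcome (Chernozhukov, Fernández-Val and Melly, 2013). Much of its appeal lies in comparing coefficients across thresholds. A coefficient that grows with the threshold is read as evidence that the covariate matters more for large outcomes.

Panel and network applications add fixed effects that also change with the threshold. Chernozhukov, Fernández-Val and Weidner (2024) estimate them and correct the resulting bias. Szini (2026) removes them with the conditional likelihood of Charbonneau (2017) and Jochmans (2018), and builds a test of constant coefficients aimed at sparse networks. Both papers use the logistic link function.

This choice bears directly on the comparison across thresholds. Without a known link function, each binary model determines its coefficients only up to scale, and the unknown scale may differ at every threshold. Consider a probit model with a small constant coefficient and no heterogeneity. The logit coefficient at the $u$th quantile is then approximately proportional to $\varphi(\Phi^{-1}(u))/\{u(1-u)\}$. Scaled to equal 1.05 at the 55th percentile, this curve equals 1.28 at the 90th and 1.77 at the 99th. The distance coefficients that Szini (2026) reports for bilateral trade are 1.05, 1.26 and 1.78. My calculation ignores the fixed effects and proves nothing about trade. It does show that the link function alone can generate a profile of the size found in practice.

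I show that the profile can be recovered without the link function and without estimating the fixed effects. The information comes from the derivative of the distribution function in the threshold, which separate binary regressions discard. Dividing it by the derivative in a continuous covariate cancels the link function and leaves a linear two-way fixed effects model.

The paper has three results. The first determines how many observations per unit identification requires (Theorem 1). Each sender may have its own smooth link function and its own fixed effect curve, both dependent on the covariates. If a bounded continuous covariate can offset the other covariates, four receivers identify the entire path up to a single constant. With three receivers, a constant coefficient can be observationally equivalent to both an increasing and a decreasing one.

The second result concerns one large network in which every dyad has its own unknown link function (Theorem 2). I difference along cycles whose length is at most logarithmic in the number of nodes. The resulting estimator of the normalized change in the coefficients converges uniformly at the inverse square root of the number of edges. The expected degrees may stay bounded, provided that they exceed a constant. For comparison, the logit theory in Szini (2026) asks for degrees that grow faster than $\sqrt n$.

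The third result gives simultaneous bands over a continuum of thresholds and a test of constant coefficients (Theorem 3). These require degrees that diverge, at any speed.

The two network results need assumptions that the logit approach avoids. Expected degrees must be of a common order, and one covariate must have a known density given the effects. Corollary 1 covers an estimated Gaussian density with sender and receiver effects in its mean. The remaining covariates, such as distance, may be arbitrarily related to the effects and to the link functions.

The need for the logit has mostly been studied for binary outcomes. Manski (1987) identifies slopes up to scale without a link function, and his sign argument is my first step. Chamberlain (2010) shows that, with two periods and bounded covariates, only the logit guarantees identification. Davezies, D'Haultfœuille and Mugnier (2023) and Zhu (2022) find further identified cases. For continuous outcomes, Abrevaya (2000) and Botosaru, Muris and Pendakur (2023) allow unknown transformations and error distributions, but keep the slopes constant. Candelaria (2020) and Gao (2020) relax the logit in a single binary network. None of these papers identifies the relative scale of coefficients at different thresholds.

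Several of the tools are borrowed. The ratio of derivatives is the device of Horowitz (1996) and Chiappori, Komunjer and Kristensen (2015) for cross-sectional transformation models. Identification from nearly equal covariates follows Graham and Powell (2012) and Hoderlein and White (2012). Integration by parts and weighting by a covariate density come from Stoker (1986) and Lewbel (2000), and the accumulation of increments from Aalen (1989). Sums over long cycles and self-avoiding paths are established tools for sparse block models (Mossel, Neeman and Sly, 2015; Hopkins and Steurer, 2017). Feng, Jin, Tian and Yan (2026) use short cycles in the logistic $\beta$-model.

**Plan of the paper.** Section 2 presents the model and the differencing identity. Section 3 treats identification with a fixed number of receivers. Sections 4 and 5 treat estimation and inference in a single network. Section 6 concludes, and the appendices contain the proofs.

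## 2. Model and Differencing

Let $Y_e$ be the outcome of the dyad $e=(i,j)$, with sender $i$ and receiver $j$. Its covariates are $x_e=(z_e,w_e')'\in\mathbb R^p$, where $z_e$ is a continuously distributed scalar. Given the covariates and the unobserved heterogeneity, $Y_e$ has distribution function

$$
F_e(y\mid z_e)=G_e\big(x_e'\theta(y)+\alpha_i(y)+\gamma_j(y)\big),\qquad y\in\mathcal Y=[y_0,y_1].\tag{1}
$$

The functions $G_e,\theta,\alpha_i,\gamma_j$ are unknown and continuously differentiable, and $G_e$ is increasing. The coefficient $\theta_1$ on $z_e$ has a known sign on $\mathcal Y$, taken to be strictly positive. Nothing is assumed outside $\mathcal Y$. In particular, the outcome may have a large atom at $y_0$, as trade flows do at zero.

A dot denotes a derivative in $y$. Define

$$
f_e=\partial_yF_e,\qquad q_e=\partial_zF_e,\qquad
\kappa=\dot\theta/\theta_1,\qquad a_i=\dot\alpha_i/\theta_1,\qquad b_j=\dot\gamma_j/\theta_1 .
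$$

**Lemma 1** (Differencing identity). *Under (1),*

$$
f_e=q_e\,\big(x_e'\kappa+a_i+b_j\big).\tag{2}
$$

*Proof.* By the chain rule, $q_e=\theta_1G_e'$ and $f_e=(x_e'\dot\theta+\dot\alpha_i+\dot\gamma_j)G_e'$, with $G_e'$ evaluated at the same index. ∎

Where $f_e>0$, the ratio $-q_e/f_e$ is the effect of $z_e$ on the conditional quantile. Lemma 1 thus says that the reciprocals of these effects follow a linear two-way model. The slope $\kappa$ of that model determines the normalized change in the coefficients:

$$
\vartheta(y):=\frac{\theta(y)-\theta(y_0)}{\theta_1(y_0)}=\int_{y_0}^y e^{K_1(s)}\kappa(s)\,ds,
\qquad K(y):=\int_{y_0}^y\kappa(s)\,ds .
$$

The $l$th coefficient is constant on $\mathcal Y$ if and only if $\vartheta_l\equiv0$.

Neither $f_e$ nor $q_e$ can be consistently estimated from the single outcome of a dyad, so their ratio cannot be formed. I therefore difference (2) and clear the denominators. This leaves products of derivatives, whose expectations can be learned when the factors come from different observations.

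## 3. Identification with a Fixed Number of Receivers

Consider a population of senders, each observed with the same $T$ receivers. Examples are firms and destinations, or workers and years. The receiver effects are now common parameters, and I absorb them into $\theta$ by including receiver dummies in $w$. The link function may vary across senders.

Dropping the sender index, write $X=(x_1,\dots,x_T)$, $W=(w_1,\dots,w_T)$ and

$$
F_j(y)=G(\eta_j(y)),\qquad \eta_j(y)=x_j'\theta(y)+\alpha(y),\qquad \theta=\theta_1\cdot(1,\beta')' .
$$

A *structure* consists of $\theta$ and a joint distribution of $(X,G,\alpha)$. The constant $C$ below may depend on the structure.

**Assumption 3.1** (Sampling). $X$ is bounded. Given $(X,G,\alpha)$, the outcomes $Y_1,\dots,Y_T$ are independent, with distribution functions $F_j$ on $\mathcal Y$.

**Assumption 3.2** (Regularity). The derivative $g=G'$ is positive, bounded by $C$ and $C$-Lipschitz. Almost surely, $E[\sup_y|\dot\alpha(y)|\mid X]\le C$. For each $y$, $E[g(\eta_1(y))g(\eta_2(y))\mid X]\ge1/C$ almost surely.

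**Assumption 3.3** (Support). There is an open interval $I$ such that, almost surely, the support of $(z_1,\dots,z_T)$ given $W$ contains $I^T$, and $|(w_j-w_k)'\beta(y)|<|I|$ for all $j,k,y$. The matrix $\sum_{j<k}E[(w_j-w_k)(w_j-w_k)']$ is nonsingular.

Assumption 3.3 lets $z$ offset the other covariates. When $p=1$ the conditions on $w$ are void, and $I$ may be arbitrarily short. The distribution of $(G,\alpha)$ given $X$ need not be continuous in $X$.

**Theorem 1** (Identification).

*(i) Let $T\ge4$. If two structures satisfy Assumptions 3.1–3.3 and imply the same distribution of $(Y_1,\dots,Y_T,X)$, then their coefficients satisfy $\tilde\theta(y)=c\,\theta(y)$ for one constant $c>0$ and all $y\in\mathcal Y$.*

*(ii) Let $T=3$, $p=1$, $\mathcal Y=[1,2]$, and let $X$ be uniform on $(0,1)^3$. There are $r_0>0$ and a distribution of the data that, for every $|r|\le r_0$, is generated by a structure with $\theta(y)=y^r$ satisfying Assumptions 3.1–3.3.*

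*Proof.* See Appendix A.

To see why four observations suffice, note that Lemma 1 gives

$$
f_1q_2-f_2q_1=q_1q_2\,(x_1-x_2)'\kappa .\tag{3}
$$

A third receiver whose index is close to that of the first supplies a difference quotient for $q_1$. A fourth does the same for $q_2$. Every product in (3) then involves distinct outcomes. The argument passes to a limit, and I claim no rate of estimation in this design.

**Remark 1** (Known link function). Suppose that $T\ge4$ and that the model holds for all real $y$ with a common, known distribution function $G$. Let the assumptions hold on every compact interval, let $\theta_1$ be bounded, and let $\Pr(w_1=w_2=w_3)>0$. Then the remaining constant is identified as well, whatever $G$ is. On the event that $w_1=w_2=w_3$ and $z_1,z_2,z_3$ are distinct and within $\delta$ of each other,

$$
E\left[\int\frac{F_2(y)-F_1(y)}{(z_2-z_1)\,\theta_1(y)/\theta_1(y_0)}\,dF_3(y)\,\Big|\,X\right]=\theta_1(y_0)\int g(u)^2du+O(\delta),
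$$

because the integrand is $\theta_1(y_0)g(\eta_3(y))+O(\delta)$. The left side is determined by the law of the data and Theorem 1(i).

## 4. Estimation in a Single Sparse Network

### 4.1 Sampling and Sparsity Conditions

Now let there be $n$ nodes, with all dyads $i\ne j$ observed. Both $\alpha_i$ and $\gamma_j$ are incidental, and $G_e$ may differ for every dyad. I condition on these functions and on the $w_e$. All of them, and $\theta$, may depend on $n$. The constant $C$ does not.

**Assumption 4.1** (Sampling). The pairs $(Y_e,z_e)$ are independent across dyads and satisfy (1). The covariate $z_e$ has a known density $h_e$, with $1/C\le h_e\le C$ on $[0,1]$.

**Assumption 4.2** (Sparsity). There is $\rho=\rho_n\in(0,1]$ such that $1-F_e$, $f_e$ and $q_e$ lie in $[\rho/C,\,C\rho]$ for all $e$, $y\in\mathcal Y$ and $z\in[0,1]$. Moreover, $\|w_e\|\le C$ and $\|\kappa(y)\|\le C$.

**Assumption 4.3** (Rank). For all $c\in\mathbb R^{p-1}$ and $u,\tilde u\in\mathbb R^n$,

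$$
n^{-2}\sum_{i\ne j}(w_{ij}'c-u_i-\tilde u_j)^2\ge\|c\|^2/C .
$$

Only dyads with $z_e\in[0,1]$ are used, so no large support is needed. Call such a dyad an *edge* if $Y_e>y_0$. Expected degrees and the expected number of edges are of the respective orders

$$
d=n\rho,\qquad N=n^2\rho .
$$

For example, Assumption 4.2 allows $1-G_e=\rho\Psi_e$, where $\Psi_e$ and $-\Psi_e'$ are bounded away from zero and infinity on the range of the index, as are $\theta_1$ and the $y$-derivative of the index. By (2), the assumption implies that $a_i+b_j$ is bounded. Assumption 4.3 is the usual rank condition of a linear two-way model.

Some restriction on the distribution of $z_e$ is unavoidable here. If $G_e$ could depend on the realized $z_e$, it could reproduce the distribution of $Y_e$ under any path $\theta$, given steep enough curves $\alpha_i$. The level of the coefficients on $w_e$ can always be absorbed into $G_e$, which is why the target is $\vartheta$.

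### 4.2 The Cycle Estimator

Let $\phi(z)=z(1-z)$ on $[0,1]$ and zero elsewhere. For $\lambda\in\mathbb R^p$, let $\phi_e^\lambda(z)=\phi(z)\exp(\lambda'x_e)$, where $x_e$ is regarded as a function of $z$. For $y\in(y_0,y_1]$ define

$$
Q_e^\lambda(y)=1\{Y_e\ge y\}\frac{\partial_z\phi_e^\lambda(z_e)}{h_e(z_e)},\qquad
R_e^\lambda(y)=\nabla_\lambda Q_e^\lambda(y),\qquad
V_e^\lambda(dy)=\frac{\phi_e^\lambda(z_e)}{h_e(z_e)}\,1\{Y_e\in dy\}.
$$

Direct calculation, with an integration by parts in the first two cases, gives

$$
EQ_e^\lambda=\int\phi_e^\lambda q_e\,dz,\qquad
ER_e^\lambda=\int\phi_e^\lambda x_eq_e\,dz,\qquad
EV_e^\lambda(dy)=\Big(\int\phi_e^\lambda f_e\,dz\Big)dy .
$$

By Lemma 1, the following residual has mean zero:

$$
\varepsilon_e^\lambda(dy)=V_e^\lambda(dy)-\big\{R_e^{\lambda}(y)'\kappa(y)+Q_e^\lambda(y)\,(a_i(y)+b_j(y))\big\}dy .\tag{4}
$$

Choose an even integer $m$ with

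$$
6\log n/\log d\le m=O(\log n).\tag{5}
$$

For $d\ge3$, the choice $m=2\lceil3\log n\rceil$ always qualifies. A *cycle* is an ordered tuple $\sigma=(v_1,\dots,v_m)$ of distinct nodes, with positions read modulo $m$. Its $k$th dyad $e_k$ joins $v_k$ and $v_{k+1}$, and the node in the odd position is the sender. With $s_k=(-1)^{k+1}$, set

$$
\hat Z_\lambda(y)=\sum_\sigma\prod_{k=1}^mQ_{e_k}^{s_k\lambda}(y),\qquad
\omega_e^\lambda(y)=\sum_{\sigma:\,e_1=e}\ \prod_{k=2}^mQ_{e_k}^{s_k\lambda}(y),\qquad
\hat J_\lambda=\frac{\nabla_\lambda\hat Z_\lambda}{m\hat Z_\lambda}.
$$

Let $\Lambda$ be a fixed finite set of unit vectors with $\Lambda=-\Lambda$, and let $\hat\Gamma=\sum_{\lambda\in\Lambda}\hat J_\lambda\hat J_\lambda'$. The estimator is

$$
\hat K(dy)=\hat\Gamma(y)^{-1}\sum_{\lambda\in\Lambda}\frac{\hat J_\lambda(y)}{\hat Z_\lambda(y)}\sum_e\omega_e^\lambda(y)V_e^\lambda(dy),
\qquad
\hat\vartheta(y)=\int_{(y_0,y]}e^{\hat K_1(s-)}\hat K(ds),
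$$

with $\hat K(y_0)=0$. The increment is set to zero wherever an inverse fails to exist. Both functions are step functions that jump at observed outcomes, and neither requires smoothing or optimization. The fixed effects cancel exactly, as the next lemma shows.

**Lemma 2** (Cycle differencing). *Wherever the inverses exist,*

$$
\hat K(dy)-\kappa(y)\,dy=\hat\Gamma^{-1}\sum_{\lambda\in\Lambda}\frac{\hat J_\lambda}{\hat Z_\lambda}\sum_e\omega_e^\lambda\,\varepsilon_e^\lambda(dy).\tag{6}
$$

*Proof.* Rotating a cycle by two positions preserves its dyads and their signs. The reflection $v_k\mapsto v_{4-k}$ preserves the dyads, reverses every sign, and exchanges $e_1$ and $e_2$. Hence $\hat Z_\lambda$ is even in $\lambda$, $\hat J_\lambda$ is odd, and

$$
\hat Z_\lambda\hat J_\lambda=\tfrac12\sum_e\big(\omega_e^\lambda R_e^\lambda-\omega_e^{-\lambda}R_e^{-\lambda}\big).\tag{7}
$$

The sum

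$$
\sum_e\omega_e^\lambda Q_e^\lambda(a_i+b_j)=\sum_\sigma(a_{v_1}+b_{v_2})\prod_kQ_{e_k}^{s_k\lambda}
$$

is also even. Reflection replaces $\lambda$ by $-\lambda$ and $a_{v_1}$ by $a_{v_3}$, and a rotation of that term restores $a_{v_1}$.

Now substitute (4) into $\hat K$. Since $\hat J_\lambda/\hat Z_\lambda$ is odd and $\Lambda$ is symmetric, even terms drop out. This removes the fixed effects. By (7), the term in $\kappa$ reduces to $\hat\Gamma^{-1}\hat\Gamma\kappa\,dy$. ∎

### 4.3 Rate of Convergence

**Theorem 2** (Uniform rate). *Let Assumptions 4.1–4.3 and (5) hold. There are constants $d_0$ and $\delta_0>0$, depending only on $C$ and $p$, with the following property. If $d\ge d_0$ and every unit vector is within $\delta_0$ of $\Lambda$, then*

$$
\sup_{y\in\mathcal Y}\|\hat\vartheta(y)-\vartheta(y)\|=O_p(N^{-1/2}).
$$

*Proof.* See Appendix B.

For $p=1$ one takes $\Lambda=\{-1,1\}$. The length of the cycles is what accommodates sparsity. The edges form on the order of $d^4$ quadruples in expectation, which stays bounded when degrees do. Cycles of length (5) are plentiful. The proof shows that their length does not inflate the order of the variance, because only overlaps that contain the residual in (6) contribute.

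**Remark 2** (Optimality of the rate). Take $z_e$ uniform on $[0,1]$, $\mathcal Y=[0,1]$ and $1-F_e=\rho\exp\{-z(1+ty)-y\}$, with the remaining mass at 0 and 2. Then $\vartheta(y)=ty$. The laws of a dyad at $t=0$ and $t=N^{-1/2}$ have squared Hellinger distance $O(\rho/N)=O(n^{-2})$. The two networks cannot be distinguished consistently, so no estimator has error $o_p(N^{-1/2})$ under both.

## 5. Joint Inference Across Thresholds

Fix an integer $B$. For $b=1,\dots,B$, independently, delete each dyad with probability one half by setting its $Q_e^\lambda$, $R_e^\lambda$ and $V_e^\lambda$ to zero. Call the recomputed estimator $\hat\vartheta^{(b)}$. For a covariate $l$ and an integer $1\le B_0\le B$, let $\hat c_l$ be the $B_0$th smallest of the $B$ numbers $\sup_y|\hat\vartheta_l^{(b)}(y)-\hat\vartheta_l(y)|$.

**Theorem 3** (Simultaneous inference). *Let the conditions of Theorem 2 hold, and let $d\to\infty$.*

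*(i) Every subsequence has a further subsequence along which*

$$
\sqrt N\big(\hat\vartheta-\vartheta,\ \hat\vartheta^{(1)}-\hat\vartheta,\ \dots,\ \hat\vartheta^{(B)}-\hat\vartheta\big)
$$

*converges weakly, in the uniform norm, to $B+1$ independent copies of a continuous centered Gaussian process.*

*(ii) Along the full sequence,*

$$
\Pr\big\{|\hat\vartheta_l(y)-\vartheta_l(y)|\le\hat c_l\ \text{ for all }y\in\mathcal Y\big\}\to\frac{B_0}{B+1}.
$$

*(iii) The test that rejects constancy of $\theta_l$ when $\sup_y|\hat\vartheta_l(y)|>\hat c_l$ has limiting null rejection probability $1-B_0/(B+1)$. Its power tends to one whenever $\sqrt N\sup_y|\vartheta_l(y)|\to\infty$.*

*Proof.* See Appendix C.

Part (i) is stated along subsequences because no limit is imposed on the effects or the link functions. The procedure does not use $\rho$.

The density $h_e$ can also be estimated, and $z_e$ can have fixed effects of its own. Sparsity helps here, since covariates are recorded for all dyads and not only for edges. Suppose that

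$$
z_{ij}=\zeta_i+\chi_j+u_{ij},\qquad u_{ij}\ \text{i.i.d. normal with mean zero and variance }\varsigma^2 .\tag{8}
$$

The effects $\zeta_i,\chi_j$ are bounded, unknown and arbitrarily related to $\alpha_i,\gamma_j$. The variance is fixed and unknown.

Split the nodes into halves $\mathcal A$ and $\mathcal B$. For $i,j\in\mathcal A$, estimate the mean of $z_{ij}$ by $\bar z_{i\cdot}+\bar z_{\cdot j}-\bar z_{\cdot\cdot}$, where each dot averages over $\mathcal B$. Estimate $\varsigma^2$ by the residual variance of the two-way regression within $\mathcal B$. Compute the estimator on the subnetwork $\mathcal A$, using the fitted densities.

**Corollary 1** (Estimated density). *Let (8) hold and $\rho\log^4n\to0$. Suppose that the subnetwork $\mathcal A$ satisfies the conditions of Theorem 2 or of Theorem 3, except that $h_e$ is unknown. Then the conclusions of the respective theorem hold for this estimator.*

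*Proof.* See Appendix D.

## 6. Conclusion

For a continuously distributed outcome, whether DR coefficients change across thresholds can be decided without specifying the link function. Under the stated conditions, four observations per unit identify the path up to one constant, and three do not. In a network with a covariate of known conditional density, the change is estimable at the parametric rate even when degrees are bounded, once they exceed a constant.

Several questions remain open. I do not determine the smallest admissible $d_0$, and at bounded degrees I prove a rate but no limit distribution. The estimator is not claimed to be efficient. Direct enumeration of long cycles is expensive, and I have not studied its finite-sample behavior.

## Appendix A. Proof of Theorem 1

### A.1 Part (i)

**Step 1: the direction at each threshold.** Fix $y$ and let $t_j=z_j+w_j'\beta(y)$, so that $\eta_j=\theta_1t_j+\alpha$. Because $G$ is strictly increasing, $\Pr(Y_j\le y\mid X)-\Pr(Y_k\le y\mid X)$ has the sign of $t_j-t_k$. The same holds in the second structure.

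Suppose that $(w_j-w_k)'\beta(y)\ne(w_j-w_k)'\tilde\beta(y)$ with positive probability. Then the two signs are opposite for an open set of values of $z_j-z_k$ in $(-|I|,|I|)$. By Assumption 3.3 this event has positive probability, which is a contradiction. The rank condition now gives $\beta(y)=\tilde\beta(y)$.

This holds at every $y$, so the two functions also have the same derivative. Since $\kappa=\kappa_1(1,\beta')'+(0,\dot\beta')'$,

$$
(x_1-x_2)'(\kappa-\tilde\kappa)=(t_1-t_2)(\kappa_1-\tilde\kappa_1).\tag{9}
$$

**Step 2: two near ties.** Given $W$, Assumption 3.3 provides an open interval of values at which $t_1=t_3$ can be attained with $z_1,z_3\in I$. The same is true of $t_2=t_4$. So some point of $I^4$ has $t_1=t_3\ne t_2=t_4$. It follows that there is $\epsilon>0$ such that, for every $\delta>0$, the event

$$
\mathcal E_\delta=\{0<|t_3-t_1|<\delta,\ \ 0<|t_4-t_2|<\delta,\ \ |t_1-t_2|>\epsilon\}
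$$

has positive probability. On this event define

$$
q_1^*=\frac{F_3-F_1}{t_3-t_1},\qquad q_2^*=\frac{F_4-F_2}{t_4-t_2},\qquad
A=E[f_1q_2^*-f_2q_1^*\mid X],\qquad D=E[q_1^*q_2^*\mid X].
$$

For $j\ne k$, conditional independence gives $E[F_j(s)F_k(y)\mid X]=\Pr(Y_j\le s,Y_k\le y\mid X)$. By dominated convergence, the derivative of this function at $s=y$ is $E[f_jF_k\mid X]$. (At the endpoints of $\mathcal Y$ the derivative is one-sided.) Every product in $A$ and $D$ has two distinct indices. Hence $A$ and $D$ are the same in both structures.

**Step 3: the relative scale.** Since $g$ is Lipschitz, $q_j^*-q_j=O(\delta)$ uniformly on $\mathcal E_\delta$, where $q_j=\theta_1g(\eta_j)$. Assumption 3.2 also bounds $q_j$ and $E[|f_j|\mid X]$. By (3), almost surely on $\mathcal E_\delta$,

$$
A=D\,(x_1-x_2)'\kappa+O(\delta),\qquad D\ge\theta_1(y)^2/C-O(\delta).
$$

The first relation also holds with $\tilde\kappa$. Subtracting and using (9) gives $|\kappa_1(y)-\tilde\kappa_1(y)|=O(\delta)$. Let $\delta\to0$. Then $\log\theta_1$ and $\log\tilde\theta_1$ have the same derivative everywhere on $\mathcal Y$. Together with Step 1, this proves (i). ∎

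### A.2 Part (ii)

**Step 1: a family of structures.** Let $v_r(t)=(1+rt)^{1/r}$ and $v_0(t)=e^t$, for $|r|\le1/6$. Give each sender a type $(\tau,\xi)\in\{1,2,3\}\times\{c,2c,3c,4c\}$. Let its outcomes be conditionally independent with

$$
F_j(y)=y\,\xi\,v_r(\tau z_j),\qquad 0\le y\le2,
$$

and put the remaining mass at 3. Choose $c>0$ so small that $F_j(2)\le1/2$ always. We have

$$
F_j(y)=\xi\,v_r\big(\tau\{z_jy^r+\alpha(y)\}\big),\qquad \alpha(y)=\frac{y^r-1}{r\tau},
$$

with $\alpha(y)=\tau^{-1}\log y$ at $r=0$. This is the model on $[1,2]$ with $\theta(y)=y^r$ and $G(u)=\xi v_r(\tau u)$. The index ranges over a compact interval, outside which $G$ can be extended to a distribution function with a positive, bounded, Lipschitz density. There are twelve types, so Assumptions 3.1–3.3 hold for any conditional distribution of the type given $X$.

Write $\mu_k(\tau)=\sum_\xi\xi^k\Pr(\tau,\xi\mid X)$. The conditional law of $Y_j$ is affine in $\xi v_r(\tau z_j)$. Hence the law of the outcomes given $X$ depends only on the numbers

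$$
\sum_{\tau}\mu_{|S|}(\tau)\prod_{j\in S}v_r(\tau z_j),\qquad S\subseteq\{1,2,3\}.\tag{10}
$$

At $r=0$, give each type probability $1/12$. It remains to choose probabilities for small $r$ that leave (10) unchanged.

**Step 2: matching the moments.** Keep $\mu_0$ fixed.

For $|S|=1$, the function $z\mapsto\sum_\tau\mu_1(\tau)v_r(\tau z)$ must keep its values at $z_1,z_2,z_3$. By Newton's interpolation formula, it suffices to keep its divided differences of orders 0, 1 and 2, interpreted through derivatives at ties. This is a $3\times3$ linear system in $\mu_1$. Its coefficients are continuous in $(r,X)$ on $[-1/6,1/6]\times[0,1]^3$.

At $r=0$ the system is nonsingular for every $X$. Indeed, by Rolle's theorem, a nontrivial combination of three distinct real exponentials has at most two zeros, counted with multiplicity. By compactness, the system has a unique solution, continuous in $(r,X)$, for all sufficiently small $|r|$ and all $X$.

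For $|S|=2$, let $P_r(\tau)=\prod_{j=1}^3v_r(\tau z_j)$. The numbers in (10) are the values at $z_1,z_2,z_3$ of the function $z\mapsto\sum_\tau\mu_2(\tau)P_r(\tau)/v_r(\tau z)$. The same argument applies, now with the exponentials $e^{-\tau z}$.

For $|S|=3$, choose $\mu_3(\tau)$ to keep $\mu_3(\tau)P_r(\tau)$ fixed.

**Step 3: positivity.** For each $\tau$, the values $\mu_0(\tau),\dots,\mu_3(\tau)$ determine the four numbers $\Pr(\tau,\xi\mid X)$ through a nonsingular Vandermonde system. The resulting twelve numbers sum to one, are continuous in $(r,X)$, and equal $1/12$ at $r=0$. They are therefore positive for all $X$ when $|r|\le r_0$, for some $r_0>0$. ∎

## Appendix B. Proof of Theorem 2

Here $C$ denotes a constant that may change from line to line and does not depend on $n$, $m$, $d$ or $y$. Throughout, $n$ is large, $\|\lambda\|\le1$ and $y\in(y_0,y_1]$. I suppress $\lambda$ and $y$ where possible. Let

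$$
\bar Q_{k,e}=EQ_e^{s_k\lambda}\in[\rho/C,\,C\rho],\qquad Z=E\hat Z,\qquad
J_\lambda=\frac{\nabla_\lambda Z_\lambda}{mZ_\lambda},\qquad
\pi(\sigma)=\frac1Z\prod_k\bar Q_{k,e_k}.
$$

The dyads of a cycle are distinct, so $\pi$ is a probability distribution on cycles. Changing one node alters two factors of $\pi$. Given all other nodes, each value of $v_k$ therefore has probability at most $C/n$. By successive conditioning,

$$
\pi\{\text{the nodes in }t\text{ given positions take given values}\}\le(C/n)^t .\tag{11}
$$

The proof has four steps. They bound second moments of cycle sums, verify the rank condition, establish uniform convergence of the weights, and apply these results to (6).

**Step 1: second moments.**

**Lemma 3.** *Let the vectors $(\xi_{k,e})_{k\le m}$ be independent across $e$, with $E\xi_{k,e}^2\le C\rho$ and $|E\xi_{k,e}|\le C\rho$. Suppose that $|E\xi_{k,e}|\le\bar Q_{k,e}$ for all $e$, except at no more than two positions $k$. Define*

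$$
\Xi=\frac1Z\sum_\sigma\prod_k\xi_{k,e_k},\qquad
\Omega_{k,e}=\frac1Z\sum_{\sigma:\,e_k=e}\ \prod_{k'\ne k}\xi_{k',e_{k'}} .
$$

*There is $d_0$, depending only on the constants, such that the following hold under (5) when $d\ge d_0$, with $\nu_n=C/d+o(1)$.*

*(a) $\operatorname{Var}\Xi\le Cm^2/N$.*

*(b) If, at some position $k$, $E\xi_{k,e}=0$ for all $e$, then $E\Xi^2\le C/N$ and $E(\Xi-\sum_e\xi_{k,e}E\Omega_{k,e})^2\le\nu_n/N$.*

*(c) For every $k$, $\rho\sum_eE\Omega_{k,e}^2\le C/N$ and $\rho\sum_e\operatorname{Var}\Omega_{k,e}\le\nu_n/N$.*

*Proof.* Let $\Xi_\sigma=Z^{-1}\prod_k\xi_{k,e_k}$, and suppose that $\sigma$ and $\sigma'$ share exactly $s$ dyads. The expectation of $\Xi_\sigma\Xi_{\sigma'}$ factors over dyads. A shared dyad contributes at most $C\rho$ by Cauchy–Schwarz. An unshared dyad contributes at most its $\bar Q$, apart from at most four that contribute at most $C\bar Q$. Therefore

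$$
|E\Xi_\sigma\Xi_{\sigma'}|\le C\,(C/\rho)^s\,\pi(\sigma)\pi(\sigma').\tag{12}
$$

The same bound holds when any of the factors are replaced by their means. The covariance is zero when $s=0$.

Suppose that $1\le s<m$. The shared dyads form $c\ge1$ maximal runs in $\sigma$, of lengths $n_1,\dots,n_c$ that sum to $s$. These runs are node-disjoint paths, and each occupies consecutive positions in $\sigma'$.

Given $\sigma$, a run of given length has at most $2m^2$ placements, determined by its start in $\sigma$ and by its position and direction in $\sigma'$. The placements prescribe $s+c$ nodes of $\sigma'$. By (11), (12) and $c\le s$, there is a constant $C_1$ such that, with $t=C_1/d$, the pairs with $c$ runs contribute at most

$$
C\Big(\frac{2m^2}{n}\sum_{j\ge1}t^j\Big)^c .
$$

Take $d_0=\max(C_1^2,4)$, so that $t\le d^{-1/2}\le1/2$. The last display is then at most $C(Cm^2/N)^c$. Since $m=O(\log n)$ and $N\ge n$, the terms with $c\ge2$ sum to $O(m^4/N^2)=o(1/N)$.

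If $s=m$, there are at most $2m$ choices of $\sigma'$ given $\sigma$. By (5), these pairs contribute at most $Cmt^m\le Cmn^{-3}=o(1/N)$. This proves (a).

In case (b), $E\Xi_\sigma\Xi_{\sigma'}$ vanishes unless the $k$th dyad of each cycle is shared. A single run of length $j$ must then cover position $k$ in both cycles, so it has at most $2j^2$ placements. The contribution of $c=1$ becomes

$$
Cn^{-1}\sum_{j\ge1}j^2t^j\le C/N .
$$

This gives the first bound in (b).

For the second, let $\Xi_\sigma^0$ be $\Xi_\sigma$ with all factors other than the $k$th replaced by their means. The expectation $E[(\Xi_\sigma-\Xi_\sigma^0)(\Xi_{\sigma'}-\Xi_{\sigma'}^0)]$ is bounded by four times (12), and it vanishes in the same cases as before. It also vanishes when the only shared dyad is the common $k$th one. The sum over $j$ therefore starts at 2, which gives $C/(Nd)$.

For (c), apply (b) after replacing $\xi_{k,e}$ by $\sqrt\rho$ times an independent symmetric sign. ∎

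Lemma 3 is used below and in Appendices C and D with finitely many constants. I take the largest of the resulting values of $d_0$.

**Step 2: rank.** Let $r_\sigma=\sum_ks_k(z_k,w_{e_k}')'$. Then

$$
Z_\lambda=\sum_\sigma\int_{[0,1]^m}e^{\lambda'r_\sigma}\prod_k\phi(z_k)\,q_{e_k}(y\mid z_k)\,dz_1\cdots dz_m .
$$

Normalizing the integrand defines a law $P_\lambda$ for $(\sigma,z_1,\dots,z_m)$. Under this law $J_\lambda$ is the mean of $r_\sigma/m$, so $\|J_\lambda\|\le C$. Since $Z_\lambda$ is even, for a unit vector $\lambda$ we have

$$
\lambda'J_\lambda=\frac1m\int_0^1\operatorname{Var}_{P_{t\lambda}}(\lambda'r_\sigma)\,dt .
$$

To bound this variance, first drop the requirement that the nodes be distinct, setting $q_{ii}=\rho$ and $w_{ii}=0$. By the argument for (11), two nodes then coincide with probability $O(m^2/n)$. Because $\|r_\sigma\|\le Cm$, the variance changes by $O(m^4/n)$.

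Under the unrestricted law, condition on everything except the triples $(v_{3j-1},v_{3j},z_{3j-1})$, for $j=1,\dots,\lfloor m/3\rfloor$. No factor of the integrand involves two triples, so the triples are conditionally independent. Each has a density of at least $1/C$ with respect to the reference law under which the two nodes are uniform, $z$ has density $6\phi$, and the three are independent.

A triple contributes to $\lambda'r_\sigma$ the term $\pm\lambda'x$ of the dyad between its nodes, plus a function of each node separately. By Assumption 4.3 and the variation in $z$, this contribution has variance at least $1/C$ under the reference law. The density bound transfers this to the conditional law. Thus $\operatorname{Var}(\lambda'r_\sigma)\ge m/C$, and $\lambda'J_\lambda\ge1/C$.

For a unit vector $u$, choose $\lambda\in\Lambda$ within $\delta_0$ of $u$. Then $u'J_\lambda\ge1/C-C\delta_0$. For small $\delta_0$, the matrix $\Gamma=\sum_\lambda J_\lambda J_\lambda'$ therefore has eigenvalues bounded away from zero, uniformly in $y$ and $n$. In particular, $H_\lambda=\Gamma^{-1}J_\lambda$ is bounded.

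**Step 3: uniform convergence of the weights.** Use the filtration generated by all $z_e$ and the indicators $1\{Y_e\le s\}$, $y_0\le s\le y$. For dyads with $z_e\in[0,1]$, the hazard $\mu_e=f_e/(1-F_e)$ is bounded, and

$$
M_e(y)=1\{y_0<Y_e\le y\}-\int_{y_0}^y1\{Y_e\ge s\}\,\mu_e(s)\,ds
$$

is a martingale. Set $M_e=0$ for the other dyads. Almost surely no two of these martingales jump together, so they are orthogonal.

Let $A_e$ be predictable with $|A_e|\le|L_e|$, where $L_e(s)$ is independent of dyad $e$. Since $\Pr(Y_e\ge s,\ z_e\in[0,1])\le C\rho$, Doob's inequality gives

$$
E\sup_y\Big|\sum_e\int_{y_0}^yA_e\,dM_e\Big|^2\le C\int_{y_0}^{y_1}\rho\sum_eEL_e(s)^2\,ds .\tag{13}
$$

Both $\hat Z$ and each coordinate of $\sum_e\omega_eR_e$ have the form

$$
S(y)=\sum_\sigma\prod_kc_{k,e_k}1\{Y_{e_k}\ge y\},
$$

where the $c_{k,e}$ are bounded functions of $z_e$ that vanish off $[0,1]$. Lemma 3 applies to $S/Z$, with at most one exceptional position. Let $\Delta$ be the right-continuous version of $(S-ES)/Z$. When the threshold passes $Y_e$, the cycles through $e$ leave the sum. Hence

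$$
d\Delta=-\sum_{k=1}^m\sum_ec_{k,e}\Omega_{k,e}\,dM_e-\sum_{k=1}^m(\Xi_k-E\Xi_k)\,dy-\Delta\,\frac{\dot Z}{Z}\,dy ,
$$

where $\Xi_k$ is $S/Z$ with the $k$th factor multiplied by its hazard.

By (13) and Lemma 3(c), each of the $m$ martingale terms has a supremum of order $N^{-1/2}$ in $L^2$. By Lemma 3(a), each $\Xi_k(y)$ and each $\Delta(y)$, including the initial value, has standard deviation at most $Cm/\sqrt N$. Finally, $|\partial_y\bar Q_{k,e}|=|\int f_e\,\partial_z\phi_e^{s_k\lambda}dz|\le C\rho$, so $|\dot Z/Z|\le Cm$. Therefore

$$
E\sup_y|\Delta(y)|\le Cm^2/\sqrt N\to0 .
$$

By (7), $\hat Z/Z\to1$ and $\hat J-J\to0$ in probability, uniformly in $y$. By Step 2, with probability tending to one the inverses in the estimator exist at all thresholds. Let $\hat H_\lambda=\hat\Gamma^{-1}\hat J_\lambda Z_\lambda/\hat Z_\lambda$, set to zero where undefined. This process is predictable, and

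$$
\sup_y\|\hat H_\lambda-H_\lambda\|\to_p0 .\tag{14}
$$

**Step 4: the estimation error.** Write

$$
\varepsilon_e(dy)=\frac{\phi_e(z_e)}{h_e(z_e)}\,dM_e+\delta_e(y)\,dy .
$$

By (4) and Lemma 1, $E\delta_e(y)=0$ and $|\delta_e(y)|\le C\,1\{Y_e\ge y,\ z_e\in[0,1]\}$. For a predictable process $A$, define

$$
\mathcal I_\lambda(A)(y)=\int_{(y_0,y]}A(s)\sum_e\frac{\omega_e^\lambda(s)}{Z_\lambda(s)}\,\varepsilon_e^\lambda(ds).
$$

If $\|A\|\le a$ for a constant $a$, then

$$
E\sup_y\|\mathcal I_\lambda(A)(y)\|^2\le Ca^2/N .\tag{15}
$$

For the martingale part, this follows from (13) and Lemma 3(c), since $\omega_e$ does not involve dyad $e$. The other part is at most $a\int|Z^{-1}\sum_e\omega_e\delta_e|\,ds$, to which Lemma 3(b) applies with $k=1$. By the second bounds in (b) and (c), replacing $\omega_e$ by $\omega_e-E\omega_e$ changes the right side of (15) to $Ca^2\nu_n/N$.

If $A$ is predictable and $\sup_y\|A\|\to_p0$, apply (15) to $A\,1\{\|A\|\le a\}$ and let $a\downarrow0$. This shows that $\mathcal I_\lambda(A)=o_p(N^{-1/2})$ uniformly. By (6) and (14), uniformly in $y$,

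$$
\hat K-K=\sum_{\lambda}\mathcal I_\lambda(H_\lambda)+o_p(N^{-1/2})=O_p(N^{-1/2}).\tag{16}
$$

Next,

$$
\hat\vartheta-\vartheta=\int e^{\hat K_1(s-)}(\hat K-K)(ds)+\int(e^{\hat K_1}-e^{K_1})\kappa\,ds .
$$

Apply the same argument to the first integral and a Taylor expansion to the second. Uniformly in $y$,

$$
\hat\vartheta(y)-\vartheta(y)=\sum_\lambda\mathcal I_\lambda(e^{K_1}H_\lambda)(y)+\int_{y_0}^ye^{K_1}(\hat K_1-K_1)\kappa\,ds+o_p(N^{-1/2}).\tag{17}
$$

The theorem follows from (15)–(17). ∎

## Appendix C. Proof of Theorem 3

**Step 1: linear representation.** Since $d\to\infty$, we have $\nu_n\to0$. Hence $\omega_e$ may be replaced by its mean in (16) and (17). By (11),

$$
E\omega_e/Z=\pi(e_1=e)/\bar Q_{1,e}\le C/N .
$$

It follows that $\hat\vartheta-\vartheta=\sum_e\psi_e+o_p(N^{-1/2})$ uniformly, where the $\psi_e$ are independent, centered, and of the form

$$
\psi_e(y)=\frac1N\Big[A_e(Y_e,z_e)1\{y_0<Y_e\le y\}+\int_{y_0}^yD_e(s)\,ds\Big],\tag{18}
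$$

$$
A_e(y,z)=Ne^{K_1(y)}\sum_\lambda H_\lambda(y)\frac{E\omega_e^\lambda(y)}{Z_\lambda(y)}\frac{\phi_e^\lambda(z)}{h_e(z)} .
$$

The function $A_e$ is bounded and vanishes for $z\notin[0,1]$. Also $\|D_e\|\le C(1_e+\rho)$, where $1_e$ indicates that $e$ is an edge. (The term $\rho$ is needed only in Appendix D.)

The estimator is unchanged when all $Q_e,R_e,V_e$ are doubled. Random deletion is therefore equivalent to multiplying them by $1+\tau_{e,b}$, where the $\tau_{e,b}$ are independent symmetric signs. This preserves all means and doubles second moments. After the signs are added to the initial sigma-field, Appendix B applies without change. Thus

$$
\hat\vartheta^{(b)}-\hat\vartheta=\sum_e\tau_{e,b}\psi_e+o_p(N^{-1/2}).
$$

**Step 2: weak convergence.** Fix a coordinate and thresholds $s\le t\le u$. Let $U_e$ and $\tilde U_e$ be the increments of $\sqrt N\psi_e$ over $(s,t]$ and $(t,u]$. By (18),

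$$
\sum_eEU_e^2\le C(t-s),\qquad \sum_eE\tilde U_e^2\le C(u-t).
$$

At most one of the two intervals contains the jump, so $\sum_eE[U_e^2\tilde U_e^2]\le C(u-s)^2/N$. By independence and Cauchy–Schwarz,

$$
E\Big[\Big(\sum_eU_e\Big)^2\Big(\sum_e\tilde U_e\Big)^2\Big]\le\sum_eE[U_e^2\tilde U_e^2]+3\sum_eEU_e^2\sum_eE\tilde U_e^2\le C(u-s)^2 .\tag{19}
$$

The same bounds hold with the signs $\tau_{e,b}$ attached.

The covariance kernels are bounded and equicontinuous, so they converge along a further subsequence. The summands are uniformly $O(N^{-1/2})$, so the Lindeberg theorem gives Gaussian finite-dimensional limits. Increments of the limit have variance at most $C(t-s)$, and hence the limit has a continuous version.

Finite-dimensional convergence to a continuous process, together with (19), implies weak convergence in the Skorokhod space (Billingsley, 1999, Theorem 13.5). Because the limit is continuous, the convergence also holds in the uniform norm. The $B+1$ linear terms are mutually uncorrelated and share one covariance kernel. This proves (i).

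**Step 3: nondegeneracy.** Take expectations in (7) and use that $H_\lambda$ is odd. This gives

$$
\frac1N\sum_e\int_0^1A_e(y,z)\,x_e'\,q_e\,h_e\,dz=e^{K_1}\sum_\lambda H_\lambda J_\lambda'=e^{K_1}I_p .
$$

Applying Cauchy–Schwarz to the $l$th diagonal entry yields $n^{-2}\sum_e\int A_{e,l}^2\,dz\ge1/C$ for every $y$. Since $f_eh_e\ge\rho/C$, (18) implies

$$
N\sum_eE\psi_{e,l}(y_0+t)^2\ge t/C-Ct^2 .
$$

The right side is positive for a small fixed $t$. So the $l$th coordinate $\mathbb G_l$ of any limit is not identically zero, and $\sup_y|\mathbb G_l|$ has no atom at zero.

A centered Gaussian measure on a separable Banach space is log-concave (Borell, 1974) and gives positive mass to every ball around zero. The distribution function of $\sup_y|\mathbb G_l|$ is therefore positive and log-concave on $(0,\infty)$, and hence continuous there.

**Step 4: coverage and power.** In the limit, the $B+1$ suprema are independent and share one continuous distribution. The first is at most the $B_0$th smallest of the others with probability $B_0/(B+1)$. This value does not depend on the subsequence, which proves (ii).

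Under the null hypothesis $\vartheta_l\equiv0$, so (ii) gives the rejection probability. The statement on power follows because both $\hat c_l$ and $\sup_y|\hat\vartheta_l-\vartheta_l|$ are $O_p(N^{-1/2})$. ∎

## Appendix D. Proof of Corollary 1

**Step 1: perturbed means.** The fitted densities $\hat h_e$ are independent of the dyads within $\mathcal A$. The error in the fitted mean is $\bar u_{i\cdot}+\bar u_{\cdot j}-\bar u_{\cdot\cdot}$, and the error in the fitted variance is $O_p(1/n)$.

Let $\Delta_e=h_e/\hat h_e-1$. With probability tending to one, these errors and $\max_e\sup_{[0,1]}|\Delta_e|$ are at most $\epsilon_n=C\sqrt{\log n/n}$. Condition on auxiliary covariates for which this holds.

Each $\bar Q_{k,e}$ changes by a factor $1+O(\epsilon_n)$, and each $ER_e$ changes by $O(\rho\epsilon_n)$. Hence $Z$ and $E\omega_e$ change by factors $1+O(m\epsilon_n)$, while $J_\lambda$ and $H_\lambda$ change by $O(m\epsilon_n)=o(1)$. The conclusions of Steps 1–3 of Appendix B therefore hold with the new means. Lemma 2 is algebraic and is unaffected.

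**Step 2: the additional term.** In Step 4 of Appendix B, the drift now has conditional mean $\bar\delta_e=\int_0^1t_e\Delta_e\,dz$, where

$$
t_e=\phi_e^\lambda f_e-(1-F_e)\,\partial_z\{\phi_e^\lambda\,(x_e'\kappa+a_i+b_j)\}
$$

is nonrandom and $O(\rho)$. After $\delta_e$ is centered, the only additional error is bounded by $O_p(1)\sum_\lambda\int|\Upsilon_\lambda(y)|\,dy$, with $\Upsilon=Z^{-1}\sum_e\omega_e\bar\delta_e$.

Apply Lemma 3(a) with $\xi_{1,e}=\bar\delta_e/\epsilon_n$. It shows that $\Upsilon$ has conditional standard deviation $O(m\epsilon_n/\sqrt N)=o(N^{-1/2})$. The conditional mean of $\Upsilon$ is

$$
n^{-2}\sum_e\int_0^1c_e(y,z)\Delta_e(z)\,dz+O(m\epsilon_n^2),
$$

where the $c_e$ are bounded and nonrandom, being computed from the unperturbed means.

Expand $\Delta_e$ to first order in the errors of the fitted mean and variance. The remainder is $O(\epsilon_n^2)$, and the variance term is $O_p(1/n)$. The mean term is an average of $\bar u_{i\cdot}+\bar u_{\cdot j}-\bar u_{\cdot\cdot}$ over dyads, with bounded nonrandom weights. The row and column averages are independent with variances $O(1/n)$, and $\bar u_{\cdot\cdot}$ has variance $O(n^{-2})$. So the mean term is $O(1/n)$ in $L^2$, uniformly in $y$. Altogether,

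$$
\int|\Upsilon(y)|\,dy=O_p(\log^2n/n)+o_p(N^{-1/2})=o_p(N^{-1/2}),
$$

where the last equality uses $\rho\log^4n\to0$. This gives the conclusion of Theorem 2. The same bound holds after random deletion.

**Step 3: inference.** When $d\to\infty$, the centered linear terms differ from the original $\psi_e$ by $m\epsilon_n$ times conditionally independent, centered processes that satisfy (18) and the bounds stated after it. By Step 2 of Appendix C, the sum of these differences is $O_p(m\epsilon_nN^{-1/2})=o_p(N^{-1/2})$. The linear representations in Appendix C thus remain valid, and the conclusions of Theorem 3 follow. ∎
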